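# Global and Local Preference Privacy for Collaborative Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a collaborative bandit, each user's rewards depend on other users' preferences through a known influence matrix $W$. Private algorithms for this model hide individual rewards. They do not hide what a user likes, because the recommendations made to the people she influences can reveal it. We study the cost of hiding the preference vector itself.

We consider $N$ users with $n$ visits each, $d$-dimensional preferences, Gaussian reward noise, and a metric form of concentrated differential privacy with parameter $\epsilon$. Let $\lambda=\sqrt d/\epsilon$. For bounded $\lambda$, a trusted server and every $W$, the minimax regret over oblivious contexts and arrival orders equals the non-private minimax regret plus $n\lambda\gamma(W)$, up to logarithmic factors. Here $\gamma$ is a matrix factorization cost. If a user's own recommendations may reveal her preference, the same holds with the diagonal of $W$ deleted.

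For arbitrary $\lambda$, round-robin arrivals and a worst-case fixed arm pool, we determine the optimal long-run regret per round within a factor $O(\sqrt{\log N})$, with and without a trusted server. On vertex-transitive networks with $\lambda=1$, the largest gap between these two trust models is $N^{1/3}$, up to the same factor.

**KEYWORDS:** Differential privacy; collaborative bandits; social influence; minimax regret

## 1 INTRODUCTION

Collaborative bandit algorithms speed up online recommendation by sharing feedback between connected users. In the CoLin model [24], a user's expected reward is determined by a weighted average of the preferences of the users who influence her. This dependence is also a privacy risk, since a recommender's output can expose other people's data [6].

Wang et al. [23] gave globally and locally private collaborative bandit algorithms, with noise calibrated to the influence matrix. They argued that collaboration helps privacy, because a change in the output is hard to attribute when influence is widely shared. They also asked for regret lower bounds.

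Their guarantee concerns a single reward. In the CoLin model, however, a user's preference enters every reward of every user she influences. An accurate algorithm eventually exposes it through those users' recommendations (Proposition 1). Protecting each user's entire reward history does not solve this. If many followers copy one person's taste and each reports a single randomized bit, their majority still reveals that taste.

We therefore ask the question of Wang et al. about the preference itself: *which collaboration structures let a recommender hide what each user likes, and at what regret?* We give three answers.

1. **The price is additive (Theorem 4).** For bounded $\lambda$ and a trusted server, it is $n\lambda\gamma(W)$, up to logarithmic factors in the total regret. This holds for every $W$ and every number $n$ of visits per user. One perturbation, drawn before learning starts and wrapped around a non-private algorithm, attains it. The lower bound also applies to ordinary $(\epsilon,\delta)$-privacy.
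2. **Linear Gaussian mechanisms are nearly optimal at every privacy level (Theorem 6).** This holds in the long run, for round-robin arrivals and a worst-case fixed arm pool. It covers fully interactive protocols with an untrusted server.
3. **The spectrum matters, and the usual sensitivity does not determine the price (Section 6).** For bounded $\lambda$, closed groups of size $k$ cost $\Theta(\lambda/k)$ per round. Networks of degree $k$ without 4-cycles cost $\Theta(\lambda/\sqrt k)$. Both have the same sensitivity in the sense of [23].

## 2 RELATED WORK

**Private bandits.** Collaborative bandits with a known user graph were developed in [7, 24], and [23] is the closest work to ours. Private linear bandits usually protect one interaction [22]. For that notion, the privacy cost is now known to be polylogarithmic in the horizon even with adversarial contexts; see [26] and the work discussed there. Huang et al. [13] protect all data held by one client, and Machanavajjhala et al. [17] protect the edges of a social graph. These guarantees do not cover a parameter that affects many users' data. To our knowledge, no regret bounds were known for that problem.

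**Differential privacy.** Protecting a parameter of the data distribution follows the Pufferfish framework [15] and attribute privacy [25]. Our definitions combine this idea with concentrated [4], metric [8] and joint [14] privacy. Drawing a perturbation once and reusing it is the idea behind RAPPOR's permanent response [11].

Our noise is that of the matrix mechanism [16]. Its near-optimality for numerical answers to linear queries is studied in [10, 18, 19, 20]. A bandit algorithm only has to choose a good arm, so we need lower bounds for predicting signs, under an $\ell_1$ loss and with bounded parameters. Our proofs build on the van Trees inequality [12], the score attack [5], Fisher information bounds for local protocols [2], and the comparison of linear and minimax risk [9].

## 3 PRELIMINARIES

For a matrix $M$, we write $M_i$ for its $i$-th row, $M^\circ$ for $M$ with its diagonal set to zero, and $\|M\|_*$ for the sum of its singular values. Vector norms are Euclidean, and $\|y\|_\Sigma^2=y\Sigma y^\top$ for a row vector $y$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

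### 3.1 Collaborative Contextual Bandits

There are $N\ge2$ users. The known matrix $W\in\mathbb R^{N\times N}$ is nonnegative and its rows sum to one. The unknown matrix $\Theta\in\mathbb R^{N\times d}$ has rows $\theta_j$ with $\|\theta_j\|\le1$.

A *schedule* is a sequence $(u_t,\mathcal X_t)_{t\le T}$ with $T=nN$, in which every user appears $n$ times. Each arm pool $\mathcal X_t$ is a finite nonempty subset of the unit ball. The schedule is fixed in advance, is not secret, and is revealed online. In round $t$ the algorithm picks $x_t\in\mathcal X_t$ and receives
$$r_t=\langle x_t,(W\Theta)_{u_t}\rangle+\eta_t,$$
where the $\eta_t$ are independent $\mathcal N(0,1)$ variables. Its regret is
$$\mathbb E\sum_{t\le T}\max_{x\in\mathcal X_t}\langle x-x_t,(W\Theta)_{u_t}\rangle .$$

Let $R_0$ be the minimax regret over all schedules and all $\Theta$, without privacy. The first round alone shows that $R_0\ge1$.

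### 3.2 Preference Privacy

A view of the interaction *protects user $j$* if the following holds for every schedule, every admissible pair $\Theta,\Theta'$ differing only in row $j$, and every $\alpha>1$:
$$D_\alpha(P_\Theta\,\|\,P_{\Theta'})\le \tfrac12\alpha\epsilon^2\|\theta_j-\theta_j'\|^2. \tag{1}$$
Here $P_\Theta$ is the law of the view and $D_\alpha$ is the Rényi divergence. In particular, (1) gives $2\epsilon^2$-concentrated differential privacy [4] for replacing $\theta_j$ entirely. Throughout, $\lambda=\sqrt d/\epsilon$.

**Definition 1 (Global preference privacy).** The sequence of all recommended arms protects every user.

**Definition 2 (Joint preference privacy).** For every $j$, the sequence of arms recommended to users other than $j$ protects $j$.

**Definition 3 (Local preference privacy).** Each reward is seen only by that user's device. The devices and the server have independent coins and exchange finitely many messages, all through the server. The transcript of all messages and arms protects every user.

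The observer does not see raw rewards. This restriction is necessary, since no algorithm controls what followers learn from their own experience.

**Proposition 1 (Accuracy exposes preferences).** *Let $W_{ij}>0$ with $i\ne j$. Take arms $\pm e_1$, let $\theta_j=\pm e_1$, and set all other preferences to zero. If an algorithm has regret at most $R$ for both signs, then the majority arm recommended to user $i$ equals $\theta_j$ with probability at least $1-R/(nW_{ij})$.*

*Proof.* Each wrong arm costs $2W_{ij}$, so a wrong or tied majority costs at least $nW_{ij}$. Apply Markov's inequality. □

The proposition applies to every algorithm that meets the sublinear regret bounds of [23]. The following quantity will replace sensitivity.

**Definition 4 (Factorization cost).**
$$\gamma(M)=\min\Big\{\sum_i\|L_i\| : M=LU,\ \text{every column of $U$ has norm at most }1\Big\}.$$

The rows of $L$ and columns of $U$ may lie in any Hilbert space. Projecting onto the span of the rows shows that dimension $N$ suffices, so the minimum exists.

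## 4 PREFERENCE-PRIVATE COLLABORATIVE BANDITS: STARTING FROM A TRUSTED SERVER

### 4.1 Global and Joint Preference Privacy

Fresh noise on each reward averages out over time. Algorithm 1 instead draws one matrix $Z$ and simulates a population whose preferences are $\Theta+Z$. By linearity, this needs no knowledge of $\Theta$.

The base algorithm $\mathfrak A$ is any non-private algorithm, such as CoLin. For joint privacy, users with large self-influence learn alone using OFUL [1]. With arms and parameter in the unit ball and standard Gaussian noise, OFUL has expected regret at most $Cd\sqrt n\log(2n)$ over $n$ rounds.

> **Algorithm 1 (Perturbed preferences)**
>
> 1. For global privacy, set $M=W$ and $\mathcal S=\emptyset$. For joint privacy, set $M=W^\circ$ and $\mathcal S=\{i:\lambda W_{ii}>d/\sqrt n\}$.
> 2. Take a factorization $M=LU$ attaining $\gamma(M)$, and set $B=1+5\lambda\sqrt{\log 2T}$.
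> 3. Draw $Z\in\mathbb R^{N\times d}$ with independent columns from $\mathcal N\big(0,\,2\epsilon^{-2}(I+U^\top U)^{-1}\big)$.
> 4. In each round $t$, draw $\eta_t'\sim\mathcal N(0,1-B^{-2})$.
>    - If $u_t\notin\mathcal S$, let $\mathfrak A$ choose $x_t$. Give it the reward $(r_t+\langle x_t,(WZ)_{u_t}\rangle)/B+\eta_t'$.
>    - If $u_t\in\mathcal S$, let this user's own copy of OFUL choose $x_t$. Give it the reward $(r_t+\langle x_t,(W^\circ Z)_{u_t}\rangle)/B+\eta_t'$. Show $\mathfrak A$ the pool $\{0\}$ and a fresh $\mathcal N(0,1)$ reward.

#### 4.1.1 Privacy Analysis

**Theorem 1 (Privacy of Algorithm 1).** *For every base algorithm, the two versions of Algorithm 1 satisfy Definitions 1 and 2 respectively.*

*Proof.* Put $\tilde\Theta=\Theta+Z$. The precision matrix of each column has diagonal entries at most $\epsilon^2$. The formula for the Rényi divergence between shifted Gaussians shows that $\tilde\Theta$ satisfies (1).

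Given $\tilde\Theta$, the algorithm $\mathfrak A$ faces exactly the bandit with parameter $\tilde\Theta/B$. The copy of OFUL for user $i$ faces the parameter $((W^\circ\tilde\Theta)_i+W_{ii}\theta_i)/B$. So the view relevant to $j$ is a randomized function of $\tilde\Theta$ and $(\theta_i)_{i\neq j}$. Post-processing preserves (1). □

#### 4.1.2 Regret Analysis

Define $H(\lambda)=\sum_i\min\{n\lambda W_{ii},\,d\sqrt n\}$.

**Theorem 2 (Regret of Algorithm 1).** *Let $\mathfrak A$ have worst-case regret at most $2R_0$. The global version has regret at most $3BR_0+3n\lambda\gamma(W)$. The joint version has regret at most*
$$3BR_0+3n\lambda\gamma(W^\circ)+CB\log(2n)\,H(\lambda).$$

*Proof.* Each row $Z_j$ is an isotropic Gaussian with coordinate variance at most $2/\epsilon^2$. Gaussian concentration gives $\Pr(\|Z_j\|>B-1)\le(2T)^{-2}$. Regret never exceeds $2T$, so the event that some row is this large contributes at most $1/2\le R_0$.

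Outside that event, all simulated parameters are admissible. Measured against the perturbed means, the regret is at most $2BR_0$ for $\mathfrak A$ and $CBd\sqrt n\log(2n)$ for each user in $\mathcal S$.

Shifting a user's mean vector by $z$ changes her regret in one round by at most $2\|z\|$. Since $U(I+U^\top U)^{-1}U^\top\preceq I$, we have $\mathbb E\|(MZ)_i\|\le\sqrt2\lambda\|L_i\|$. These shifts cost at most $3n\lambda\gamma(M)$ in total. In the joint version, a user outside $\mathcal S$ has the further shift $W_{ii}Z_i$, which costs at most $3n\lambda W_{ii}$. □

### 4.2 Matching Lower Bounds

Let $\mathcal X^*=\{\pm d^{-1/2}\}^d$. For $d=1$ this pool has two arms. The next theorem assumes much less than (1).

**Theorem 3 (Lower bound).** *Use the pool $\mathcal X^*$ in every round, with any arrival order, and let $s,\kappa\in(0,1]$. Suppose that, for every $j$, changing one entry of $\theta_j$ by at most $2s/\sqrt d$ changes the law of the arm sequence by at most $1-\kappa$ in total variation. Then the regret for some $\Theta$ is at least*
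$$c\,\kappa^2\,ns\,\gamma(W).$$
*If the assumption holds only for the arms of users other than $j$, the bound holds with $\gamma(W^\circ)$.*

The proof is in Appendix B. It builds a factorization of $W$ from the algorithm's own prediction errors. The next lemma, proved in Appendix C, absorbs the extra term of Theorem 2.

**Lemma 1 (Cost of self-influence).** *For $s\in(0,1]$, we have $H(s)\le C\big(R_0+ns\gamma(W^\circ)\big)$.*

Let $R^{\rm G}$ and $R^{\rm J}$ be the minimax regrets under Definitions 1 and 2.

**Theorem 4 (Price of preference privacy).** *Fix $\lambda_0\ge1$. For all $W,n,d,\epsilon$ with $\lambda\le\lambda_0$,*
$$c\big(R_0+n\lambda\gamma(W)\big)\le R^{\rm G}\le C\big(\sqrt{\log T}\,R_0+n\lambda\gamma(W)\big),$$
$$c\big(R_0+n\lambda\gamma(W^\circ)\big)\le R^{\rm J}\le C(\log T)^{3/2}\big(R_0+n\lambda\gamma(W^\circ)\big),$$
*where $c$ and $C$ depend only on $\lambda_0$.*

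*Proof.* Put $s=\min\{\lambda,1\}\ge\lambda/\lambda_0$. By (1), a change of size at most $2s/\sqrt d$ has Kullback–Leibler divergence at most $2$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ lets us apply Theorem 3 with $\kappa=e^{-2}/2$. Both minimax regrets are also at least $R_0$. The upper bounds follow from Theorem 2, Lemma 1 and $H(\lambda)\le\lambda_0H(s)$. □

The same characterization holds for ordinary $(\epsilon',\delta)$-privacy under replacement of $\theta_j$, with $\lambda$ replaced by $1$ and constants depending on $d$, $\epsilon'>0$ and $\delta\in(0,1)$. For the upper bound, (1) with a small enough $\epsilon$ implies this guarantee [4]. For the lower bound, use Theorem 3 with $s=1$ and $\kappa=(1-\delta)e^{-\epsilon'}$.

Two extreme cases illustrate the theorem. For $W=I$, the global price is $\lambda T$ and the joint price is zero. For uniform $W$, the global price is of order $\lambda T/N$. This stays below the usual linear bandit rate $d\sqrt T$ until $T$ is about $d\epsilon^2N^2$. For every fixed non-diagonal $W$, even the joint price is linear in $T$. Influence thus creates the cost, and spreading influence widely reduces it.

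## 5 GENERAL FRAMEWORK AND APPLICATION TO LOCAL PRIVACY

### 5.1 A General Framework

When $\lambda$ is large, it can be better to ignore part of $W$ than to release it with noise. The bias from ignoring a matrix $E$ is
$$\beta(E)=\sup_\Theta\sum_i\|(E\Theta)_i\|,$$
where $\Theta$ ranges over matrices of any width with rows of norm at most one. Define
$$\Phi=\min\Big\{\beta(M-LU)+\sum_i\|L_i\| :\ U=KW,\ \text{every column of $U$ has norm at most }1/\lambda\Big\}, \tag{2}$$
where the minimum is over $N\times N$ matrices $L$ and $K$. It exists by compactness. The three privacy models give three versions.

| Model | Value | $M$ | $K$ |
|---|---|---|---|
| Global | $\Phi^{\rm G}$ | $W$ | arbitrary |
| Local | $\Phi^{\rm L}$ | $W$ | diagonal |
| Joint, with $W$ invertible | $\Phi^{\rm J}$ | $W^\circ$ | arbitrary |

In this section users arrive in round-robin order and share a fixed pool $\mathcal X$. Let $\Pi$ be the orthogonal projector onto its span.

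> **Algorithm 2 (Explore, release, commit)**
>
> 1. Take $L,K$ attaining (2), and a basis of the span of $\mathcal X$ consisting of arms.
> 2. Each user plays each basis arm $\lceil n^{2/3}\rceil$ times and estimates her row of $W\Theta\Pi$ by least squares. These estimates are the rows of $\hat\mu$.
> 3. Release $Y=K\hat\mu+G/\sqrt d$, where $G$ has independent standard Gaussian entries. If $K$ is diagonal, each device computes its own row.
> 4. From then on, user $i$ receives the best arm for the estimate $(LY)_i$. In the joint model, add $W_{ii}(W^{-1}\hat\mu)_i$ to this estimate.

### 5.2 Privacy and Regret Analysis

**Theorem 5 (Privacy of Algorithm 2).** *Algorithm 2 is preference private in each of the three models.*

*Proof.* Write $\hat\mu=W\Theta\Pi+\Gamma$. The law of the noise $\Gamma$ does not depend on $\Theta$, so we may reveal $\Gamma$ to the observer. Changing $\theta_j$ by $\delta$ then shifts $Y$ by at most $\|\delta\|/\lambda$ in Frobenius norm, against noise of variance $1/d$ per entry. This gives (1). In the joint model, the added term for a user $i\ne j$ depends only on $\theta_i$ and $\Gamma$. □

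**Theorem 6 (Long-run regret at every privacy level).** *Let $W,d,\epsilon$ be arbitrary, with $W$ invertible in the joint model. In each model, under round-robin arrivals:*

*(a) For every fixed pool, Algorithm 2 has regret at most $2n\Phi+O(n^{2/3})$. The hidden constant may depend on everything except $n$ and $\Theta$.*

*(b) For the pool $\mathcal X^*$ and every $n$, every private algorithm has regret at least $c\,n\Phi/\sqrt{\log 2N}$ for some $\Theta$.*

*Proof of (a).* Exploration costs $O(n^{2/3})$. The matrix of estimates differs from $W\Theta\Pi$ by
$$-(M-LU)\Theta\Pi+LG/\sqrt d$$
plus a fixed linear function of $\Gamma$. The expected sum of the row norms of this difference is at most $\Phi+O(n^{-1/3})$. Each later visit costs at most twice the corresponding row norm. □

Part (b) is proved in Appendix D.

## 6 THE EFFECT OF COLLABORATION STRUCTURE

Call $W$ *transitive* if it commutes with a group of permutation matrices that acts transitively on the users. Proposition 2 and Theorem 7 are proved in Appendix E.

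**Proposition 2 (Values of $\gamma$).**

*(a) If $W$ is transitive and $M\in\{W,W^\circ\}$, then $\|M\|_*/4\le\gamma(M)\le\|M\|_*$.*

*(b) If $kW$ is the adjacency matrix of a $k$-regular simple graph without 4-cycles, then $N/(8\sqrt k)\le\gamma(W)\le N/\sqrt k$.*

By (a), disjoint groups of $k$ users with uniform influence have $\gamma(W)=\Theta(N/k)$. These networks and those in (b) both have $\max_i\|W_i\|=1/\sqrt k$, which is the sensitivity used in [23]. Their prices differ by a factor of order $\sqrt k$.

For transitive $W$, let $\omega$ be the common norm of its rows, and let $\nu_1,\dots,\nu_N$ be the singular values of $M$. For $t>0$, put
$$g(t)=\frac\lambda N\sum_{l:\,\nu_l\ge t}\nu_l\quad\text{(global, joint)},\qquad g(t)=\lambda\omega\sqrt{\frac{\#\{l:\nu_l\ge t\}}N}\quad\text{(local)}.$$

**Theorem 7 (Spectral formula).** *Let $W$ be transitive, and invertible in the joint model. With $\varphi=\sup_{t>0}\min\{t,g(t)\}$, we have $N\varphi/8\le\Phi\le2N\varphi$.*

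The reward-privacy upper bounds of [23] are about $\sqrt N$ times larger in the local model, both for $W=I$ and for uniform $W$. For preference privacy, Theorem 7 shows no long-run gap in these cases: both models have $\varphi=\min\{1,\lambda\}$ for $W=I$ and $\varphi=\min\{1,\lambda/N\}$ for uniform $W$. A gap appears for intermediate structures.

**Corollary 1 (Value of a trusted server).** *For $\lambda=1$ and transitive $W$, we have $\Phi^{\rm L}\le CN^{1/3}\Phi^{\rm G}$. Whenever $N$ is a cube, some transitive $W$ has $\Phi^{\rm L}\ge cN^{1/3}\Phi^{\rm G}$.*

*Proof.* A transitive $W$ is doubly stochastic, so its largest singular value is $1$. Put $a=\|W\|_*/N\ge1/N$. The global value of $\varphi$ is at most $a$, and $t=a/2$ shows that it is at least $a/2$. Next, $\omega^2=\frac1N\sum_l\nu_l^2\le a$ and $\#\{l:\nu_l\ge t\}\le Na/t$. So the local value is at most $\sup_t\min\{t,a/\sqrt t\}=a^{2/3}\le N^{1/3}a$.

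For the example, split $N=q^3$ users into $q^2$ groups of size $q$. Give weight $q^{-2}$ to the group average and the remaining weight to the population average. The nonzero singular values are $1$ and $q^{-2}$, the latter with multiplicity $q^2-1$. Thus $a\le2/N$ and $\omega\ge N^{-1/2}$. Taking $t=q^{-2}$ shows that the local value is at least $N^{-2/3}$. □

## 7 CONCLUSION

Under social influence, hiding rewards does not hide preferences. For bounded $\sqrt d/\epsilon$ and a trusted server, we determined the cost of hiding preferences for every influence matrix, up to logarithmic factors. For all privacy levels, we determined the long-run cost in the global and local models within $O(\sqrt{\log N})$, for round-robin arrivals and a worst-case fixed pool.

Sharp finite-horizon bounds remain open for large $\sqrt d/\epsilon$ and for the local model. So does joint privacy for singular $W$ when $\sqrt d/\epsilon$ is large.

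## APPENDIX

### A Tools for the Lower Bounds

All lower bounds use the pool $\mathcal X^*$ and a random $\Theta$. Its columns are independent copies of $\vartheta/\sqrt d$, for a random vector $\vartheta\in[-1,1]^N$.

Fix one column and put $m=W\vartheta$. Let $a_i\in[-1,1]$ be $\sqrt d$ times the average of the corresponding coordinate of the arms given to user $i$. Define
$$\rho_i=\mathbb E\big[|m_i|-a_im_i\big]\ge0.$$
The Bayes regret is the average over columns of $n\sum_i\rho_i$. It therefore suffices to bound $\sum_i\rho_i$ from below for an arbitrary column.

We use two classical facts. Marginals of log-concave functions are log-concave [21]. A probability density proportional to the $\mathcal N(0,\Sigma)$ density times a log-concave function has covariance at most $\Sigma$ [3].

**Lemma 2 (A bounded prior).** *For every $\Sigma\succ0$ there is an even log-concave density $e^{-V}$ on $(-1,1)^N$ with covariance at most $\Sigma$ and*
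$$J:=\mathbb E[\nabla V\nabla V^\top]\preceq\Sigma^{-1}+20\,\mathrm{diag}\big(e^{-1/(8\Sigma_{jj})}\big).$$
*The density has a Lipschitz gradient, and both vanish on the boundary.*

*Proof.* Let $\chi(t)=1$ for $|t|\le\frac12$, let $\chi(t)=\cos^2(\pi(|t|-\frac12))$ for $\frac12<|t|<1$, and let $\chi(t)=0$ otherwise. Take the density proportional to $e^{-z^\top\Sigma^{-1}z/2}\prod_j\chi(z_j)$. Only the bound on $J$ needs an argument.

Put $\psi=-\log\chi$. Integration by parts gives
$$J=\mathbb E\nabla^2V=\Sigma^{-1}+\mathrm{diag}\big(\mathbb E\psi''(z_j)\big).$$
The marginal density of $z_j$ is proportional to $\chi f$, where $f(t)=e^{-t^2/(2\Sigma_{jj})}f_0(t)$. Since $\Sigma^{-1}-e_je_j^\top/\Sigma_{jj}\succeq0$, the function $f_0$ is even and log-concave, hence nonincreasing on $[0,\infty)$. Also, $\psi''\chi=2\pi^2$ for $\frac12<|t|<1$ and $\psi''=0$ for $|t|<\frac12$. Therefore
$$\mathbb E\psi''(z_j)\le2\pi^2\,\frac{\int_0^{1/2}f(t+\frac12)\,dt}{\int_0^{1/2}f(t)\,dt}\le20\,e^{-1/(8\Sigma_{jj})}.\qquad\square$$

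Let $z$ have this density, and let $y\neq0$ be a row vector. The density $f$ of $yz$ is even and log-concave, so it is largest and continuous at $0$. For a random variable $a\in[-1,1]$, define the *residual*
$$h=\ell\,(\operatorname{sgn}(yz)-a),\qquad \ell=\frac1{2f(0)}.$$
For $y=0$, set $\ell=0$ and $h=0$. Norms of random variables are $L^2$ norms.

**Lemma 3 (Residuals).**

*(a) $\mathbb E[\ell\operatorname{sgn}(yz)\nabla V]=y^\top$.*

*(b) If $\operatorname{Var}(yz)\le\sigma^2$ and $\rho=\mathbb E[|yz|-a\,yz]$, then $\|h\|^2\le10\,\sigma^{3/2}\rho^{1/2}$.*

*(c) Suppose that the fixed column of $\Theta$ is a linear function of $z$. Let $\Xi$ be the gradient in $z$ of the log-likelihood of the whole history. For a view $\mathcal V$, put $\xi=\mathbb E[\Xi\mid\mathcal V,\Theta]$ and $Q=\mathbb E\,\xi\xi^\top$. If $a$ is a function of $\mathcal V$, then $\|h\|^2\ge y(J+Q)^{-1}y^\top$.*

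*Proof.* (a) Integration by parts gives $\mathbb E[\phi(yz)\nabla V]=y^\top\mathbb E\phi'(yz)$ for smooth $\phi$. Take $\phi(x)=\tanh(kx)$ and let $k\to\infty$.

(b) Put $u=|\operatorname{sgn}(yz)-a|\le2$ and $\bar u=\mathbb Eu$. Since $\Pr(|yz|\le x)\le x/\ell$,
$$\rho=\mathbb E[u\,|yz|]\ge\int_0^\infty(\bar u-2x/\ell)_+\,dx=\ell\bar u^2/4.$$
Hence $\|h\|^2\le2\ell^2\bar u\le4\ell^{3/2}\rho^{1/2}$. A density bounded by $1/(2\ell)$ has variance at least $\ell^2/3$, so $\ell\le\sqrt3\sigma$.

(c) Gaussian rewards and bounded arms allow differentiation under the expectation. Thus $\mathbb E[a\nabla V]=\mathbb E[\nabla_z\mathbb E(a\mid\Theta)]=\mathbb E[a\xi]$. Also $\mathbb E[\xi\mid\Theta]=0$. Together with (a), this gives $\mathbb E[h(\nabla V-\xi)]=y^\top$. The vector $\nabla V-\xi$ has covariance $J+Q$. Apply Cauchy–Schwarz. □

By Hölder's inequality, bounds of the form (b) for all users imply
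$$\sum_i\|h_i\|\le\sqrt{10}\,\Big(\sum_i\sigma_i\Big)^{3/4}\Big(\sum_i\rho_i\Big)^{1/4}. \tag{3}$$

### B Proof of Theorem 3

**All arms observed.** Let $W=LU$ attain $\gamma(W)$. Draw $z$ from Lemma 2 with $\Sigma=(I+U^\top U)^{-1}$, and set $\vartheta=sz$. Then $J_{jj}\le22$, and $m_i$ has standard deviation at most $\sigma_i=s\|L_i\|$. Let $h_i$ be the residual for $y=sW_i$ and $a=a_i$.

Fix $j$ and $b\in\mathbb R^N$. Put $F=\sum_ib_i\ell_i\operatorname{sgn}m_i$ and $\hat F=\sum_ib_i\ell_ia_i$. Lemma 3(a) and $\mathbb E[\partial_jV\mid z_{-j}]=0$ give
$$\Big(s\sum_ib_iW_{ij}\Big)^2=\big(\mathbb E[F\,\partial_jV]\big)^2\le22\,\mathbb E\operatorname{Var}(F\mid z_{-j}).$$

Condition on all entries of $\Theta$ except the one determined by $z_j$. For any two values $t,t'$ of $z_j$, the laws of $\hat F$ have common mass at least $\kappa$. Hence
$$\mathbb E_t(\hat F-F(t))^2+\mathbb E_{t'}(\hat F-F(t'))^2\ge\tfrac\kappa2\big(F(t)-F(t')\big)^2.$$
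Averaging over independent conditional draws of $t$ and $t'$ gives $2\|F-\hat F\|^2\ge\kappa\,\mathbb E\operatorname{Var}(F\mid z_{-j})$. Consequently, for every $b$,
$$\Big|\sum_ib_iW_{ij}\Big|\le\frac{\sqrt{44/\kappa}}s\,\Big\|\sum_ib_ih_i\Big\|.$$

So $h_i\mapsto W_{ij}$ defines a bounded linear functional on the span of the residuals. It is represented by a vector $k_j\in L^2$ with
$$\langle h_i,k_j\rangle=W_{ij}\ \text{ for all }i,\qquad\|k_j\|\le\sqrt{44/\kappa}\,/s.$$
This is a factorization of $W$. Definition 4 and (3) now give
$$s\gamma(W)\le\sqrt{440/\kappa}\;\big(s\gamma(W)\big)^{3/4}\Big(\sum_i\rho_i\Big)^{1/4}. \tag{4}$$
Thus $\sum_i\rho_i\ge c\kappa^2s\gamma(W)$.

**Joint case.** Let $W^\circ=LU$ attain $\gamma(W^\circ)$. Choose a uniformly random set $A$ of users, the same for all columns of $\Theta$. Set the preferences outside $A$ to zero. On $A$, use the prior above with $U$ restricted to its columns in $A$.

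For fixed $A$, the arms of users outside $A$ satisfy the assumption for every $j\in A$. The preceding argument gives vectors $h_i^A$ for $i\notin A$ and $k_j^A$ for $j\in A$ such that
$$\langle h_i^A,k_j^A\rangle=W_{ij},\qquad\|k_j^A\|\le\sqrt{44/\kappa}\,/s,\qquad\|h_i^A\|^2\le10\,(s\|L_i\|)^{3/2}(\rho_i^A)^{1/2}.$$

Set the remaining vectors to zero. Form the direct sum over $A$, with the inner product averaged over $A$. The resulting vectors satisfy $\langle h_i,k_j\rangle=W^\circ_{ij}/4$ for all $i,j$. By Jensen's inequality, $\|h_i\|^2\le10(s\|L_i\|)^{3/2}\rho_i^{1/2}$. So (4) holds for $W^\circ$ with an extra factor $4$. □

### C Proof of Lemma 1

Let $W^\circ=LU$ attain $\gamma^\circ=\gamma(W^\circ)$. Put $\tau=d/\sqrt n$ and $s_j=\min\{s,\tau/W_{jj}\}$, with $s_j=s$ if $W_{jj}=0$. With $t_j=s_jW_{jj}\le\tau$, we have $H(s)=n\sum_jt_j$.

Let $\tilde U=U\operatorname{diag}(s_j/s)$. Draw $z$ from Lemma 2 with $\Sigma=(I+\tilde U^\top\tilde U)^{-1}$, and set $\vartheta_j=s_jz_j$. Then $m=(D+X)z$, where $D=\operatorname{diag}(t_j)$ and $X=sL\tilde U$. The standard deviation of $m_i$ is at most $\sigma_i=t_i+s\|L_i\|$.

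Take any algorithm, private or not, and let the view be the whole history. Every arm coordinate has square $1/d$, so $Q=(D+X)^\top(D+X)/\tau^2$. Therefore
$$J+Q\preceq F_1:=F_0+2X^\top X/\tau^2,\qquad F_0:=23I+\tilde U^\top\tilde U.$$

Put $Y=\sqrt2\,XF_0^{-1/2}/\tau$ and
$$\Delta=F_0^{-1}-F_1^{-1}=F_0^{-1/2}\,Y^\top Y(I+Y^\top Y)^{-1}F_0^{-1/2}\succeq0.$$
We have $F_0\succeq I$, $\|X_i\|_{F_0^{-1}}\le s\|L_i\|$, and $x^2/(1+x^2)\le x/2$ for $x\ge0$. These give
$$\operatorname{tr}\Delta\le\tfrac12\|Y\|_*\le\tfrac12\sum_i\|Y_i\|\le s\gamma^\circ/\tau.$$

Since $(F_0)_{ii}\le24$, we have $\frac1{24}-\Delta_{ii}\le(F_1^{-1})_{ii}\le1$. Lemma 3(c) and the triangle inequality yield
$$\sum_i\|h_i\|\ge\sum_i\Big(t_i\sqrt{(F_1^{-1})_{ii}}-s\|L_i\|\Big)\ge\frac1{24}\sum_it_i-2s\gamma^\circ.$$

If $\sum_it_i\le96s\gamma^\circ$, the lemma holds already. Otherwise $\sum_i\|h_i\|\ge\frac1{48}\sum_it_i$ and $\sum_i\sigma_i\le2\sum_it_i$. Then (3) gives $\sum_i\rho_i\ge c\sum_it_i$, so $R_0\ge cH(s)$. □

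### D Proof of Theorem 6(b)

Let $\mathcal Q$ be the set of matrices $U^\top U$ with $U$ feasible in (2). It consists of the matrices $W^\top\Lambda W$ with diagonal entries at most $\lambda^{-2}$, where $\Lambda\succeq0$ and, in the local model, $\Lambda$ is diagonal. This set is compact and convex.

**Step 1: the information in a private view.** Let $\vartheta=z$. We claim that, in the global and local models, the matrix $Q$ of the observer's view lies in $\mathcal Q$.

By (1) with $\alpha=2$ and Cauchy–Schwarz, shifting $z_j$ by $t$ changes the mean of a bounded function $\phi$ of the view by at most $(e^{t^2/\lambda^2}-1)^{1/2}\|\phi\|_{L^2(P_\Theta)}$. Letting $t\to0$ gives $|\mathbb E_\Theta[\phi\,\xi_j]|\le\|\phi\|_{L^2(P_\Theta)}/\lambda$. Hence $Q_{jj}\le\lambda^{-2}$.

Let $x_t'$ be the coordinate of $x_t$ for the fixed column. Then $\Xi=W^\top b$, where $b_i=d^{-1/2}\sum_{t:u_t=i}\eta_tx_t'$. So $Q=W^\top\Lambda W$, with $\Lambda=\mathbb E\,\bar b\bar b^\top$ and $\bar b=\mathbb E[b\mid\mathcal V,\Theta]$.

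In the local model, fix $\Theta$ and count each user's reward noise among her device's coins. Every message or arm is a function of the earlier transcript and one party's coins. By induction, the parties' coins stay independent given the transcript. Each $b_i$ is a function of the transcript and the coins of device $i$. So for $i\ne k$ we have $\mathbb E\,\bar b_i\bar b_k=\mathbb E\,b_ib_k=0$, by orthogonality of martingale differences. Thus $\Lambda$ is diagonal, which proves the claim.

**Step 2: an equilibrium.** Discard the zero rows of $M$. If none remain, then $\Phi=0$ and there is nothing to prove. For a row vector $y$ and any $U$ with $U^\top U=Q$, completing the square gives
$$v(y;\Sigma,Q):=y(\Sigma^{-1}+Q)^{-1}y^\top=\min_l\ \|y-lU\|_\Sigma^2+\|l\|^2. \tag{5}$$
The first form is jointly convex in $(y,Q)$. The second is concave in $\Sigma$.

Let $\mathcal C$ be the set of matrices $I+\Sigma_0$, where $\Sigma_0\succeq0$ has diagonal entries at most $1$. For $(\Sigma,Q)\in\mathcal C\times\mathcal Q$, put $w_i=v(M_i;\Sigma,Q)^{1/2}>0$. Map this pair to the set
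$$\arg\max_{\Sigma'\in\mathcal C}\sum_i\frac{v(M_i;\Sigma',Q)}{w_i}\ \times\ \arg\min_{Q'\in\mathcal Q}\sum_i\frac{v(M_i;\Sigma,Q')}{w_i}.$$
This correspondence on a compact convex set has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\Sigma^*,Q^*)$. Let $w_i$ be the weights there, and put $\Omega=\sum_iw_i$. Then
$$\sum_iv(M_i;\Sigma^*,Q)/w_i\ge\Omega\qquad\text{for all }Q\in\mathcal Q. \tag{6}$$

Take a feasible $U$ with $U^\top U=Q^*$. Let $L_i$ attain (5) for $M_i$ at $\Sigma^*$, and put $E=M-LU$. Consider the affine function
$$\Sigma\mapsto\sum_i\big(\|E_i\|_\Sigma^2+\|L_i\|^2\big)/w_i.$$
It dominates the smooth function $\sum_iv(M_i;\Sigma,Q^*)/w_i$ on positive definite matrices, with equality at $\Sigma^*$. The two have the same derivative there, so $\Sigma^*$ also maximizes the affine function on $\mathcal C$, with value $\Omega$. Evaluating at $I+\Theta\Theta^\top$ and applying Cauchy–Schwarz gives
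$$\Phi\le\beta(E)+\sum_i\|L_i\|\le\sqrt2\,\Omega. \tag{7}$$

**Step 3: the global and local models.** Put $p=16\log2N$ and $P=((\Sigma^*)^{-1}+Q^*)^{-1}$. Apply Lemma 2 to $P/p$. Since $P_{jj}\le2$ and $P\preceq(N+1)I$,
$$J\preceq pP^{-1}+(10/N)I\preceq2pP^{-1}.$$
Therefore $J+Q\preceq4p\big((\Sigma^*)^{-1}+(Q^*+Q)/2\big)$, and Lemma 3(c) gives
$$\|h_i\|^2\ge v\big(M_i;\Sigma^*,(Q^*+Q)/2\big)/(4p). \tag{8}$$

The variance of $m_i$ is at most $w_i^2/p$. Combining (6), (8) and Lemma 3(b),
$$\frac{c\,\Omega}p\le\sum_i\frac{\|h_i\|^2}{w_i}\le Cp^{-3/4}\sum_i\sqrt{w_i\rho_i}\le Cp^{-3/4}\Big(\Omega\sum_i\rho_i\Big)^{1/2}. \tag{9}$$
Thus $\sum_i\rho_i\ge c\,\Omega/\sqrt p$, and (7) finishes these two cases.

**Step 4: the joint model.** Since $W$ is invertible, $\mathcal Q$ contains every positive semidefinite matrix with diagonal entries at most $\lambda^{-2}$. Choose $A$ as in Appendix B, and let $D_A$ be the coordinate projector onto $A$. Set the preferences outside $A$ to zero. On $A$, use the prior of Step 3, built from the principal submatrices of $\Sigma^*$ and $Q^*$.

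Let the view be the arms of users outside $A$. It protects every user in $A$. By Step 1, its information matrix $Q_A$, padded with zeros, lies in $\mathcal Q$. By (5), restriction to $A$ does not change $v$ when $y$ and $Q$ are supported on $A$. So the proof of (8) gives
$$\|h_i^A\|^2\ge v\big(\mathbf 1_{i\notin A}M_iD_A;\ \Sigma^*,\ (D_AQ^*D_A+Q_A)/2\big)/(4p),$$
where $h_i^A=0$ for $i\in A$. The first argument has mean $M_i/4$. Joint convexity and (6) give $\sum_i\mathbb E_A\|h_i^A\|^2/w_i\ge\Omega/(64p)$.

For $i\notin A$, (5) bounds the standard deviation of $m_i$ given $A$ by
$$\sigma_{i,A}=\big(\|E_iD_A\|_{\Sigma^*}+\|L_i\|\big)/\sqrt p.$$
We have $\|E_i\|_{\Sigma^*}\le w_i$ and $\|L_i\|\le w_i$. The vector $2E_iD_A-E_i$ is a Rademacher sum. Its second moment in the $\Sigma^*$-norm is $\sum_jE_{ij}^2\Sigma^*_{jj}\le2\|E_i\|^2\le2w_i^2$, because $\Sigma^*\succeq I$. Its fourth moment is at most three times the square of its second moment. Hence $\mathbb E_A\sigma_{i,A}^3\le C(w_i/\sqrt p)^3$.

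Lemma 3(b) and Cauchy–Schwarz now give $\mathbb E_A\|h_i^A\|^2\le C(w_i/\sqrt p)^{3/2}\rho_i^{1/2}$. So (9) holds again. □

### E Proofs for Section 6

Call a matrix *invariant* if it commutes with the group. The rows of an invariant matrix have equal norms, and so do its columns. For a set $A$ of at least $N/2$ users, define
$$\mathcal A(X)=\frac N{|A|}\,\mathbb E_\pi\big[\pi D_AX\pi^{-1}\big],$$
where $\pi$ is uniform in the group. The matrix $\mathcal A(X)$ is invariant, and it equals $X$ when $X$ is invariant.

**Proof of Proposition 2.** In an optimal factorization, a set $A$ of at least $N/2$ rows has $\|L_i\|\le2\gamma(M)/N$. Hence
$$\|D_AM\|_*\le\|D_AL\|_F\|U\|_F\le2\gamma(M). \tag{10}$$

(a) Since $M=\mathcal A(M)$, (10) gives $\|M\|_*\le4\gamma(M)$. Conversely, for invariant $M\ne0$, take
$$U=(N/\|M\|_*)^{1/2}(M^\top M)^{1/4},\qquad L=MU^+.$$
By invariance, $U$ has unit columns and every row of $L$ has norm $\|M\|_*/N$.

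(b) For the upper bound, take $L=I/\sqrt k$. For the lower bound, the singular values of $D_AW$ satisfy $\sum\nu^2\ge N/(2k)$. Counting closed walks gives $\sum\nu^4\le\operatorname{tr}W^4\le2N/k^2$. By Hölder's inequality,
$$\sum\nu\ge\Big(\sum\nu^2\Big)^{3/2}\Big(\sum\nu^4\Big)^{-1/2}\ge\frac N{4\sqrt k}.$$
Now apply (10). □

**Proof of Theorem 7.** For invariant $X$, we have $\beta(X)=N\|X\|_{\rm op}$. Cauchy–Schwarz gives one inequality. For the other, take $\Theta$ to be the projector onto the top right singular space, scaled to have unit rows.

*Upper bound.* Let $t>\varphi$, so that $g(t)\le\varphi$. Let $M_t$ be the part of $M$ with singular values at least $t$. It is invariant, and $\beta(M-M_t)\le Nt$.

In the global and joint models, factor $M_t$ as in Proposition 2(a), divide $U$ by $\lambda$, and multiply $L$ by $\lambda$. The rows of $U$ lie in the row space of $W$, so $U$ is feasible. In the local model, take $K=I/(\lambda\omega)$ and let $L$ be $\lambda\omega$ times the projector onto the range of $M_t$. In each case $LU=M_t$ and $\sum_i\|L_i\|=Ng(t)$. Let $t$ decrease to $\varphi$.

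*Lower bound.* Let $L,K$ attain (2). A set $A$ of at least $N/2$ rows has $\|L_i\|\le2\Phi/N$. Put $\bar M=\mathcal A(LKW)$. Then $\beta(M-\bar M)\le2\Phi$, so $\|M-\bar M\|_{\rm op}\le2\Phi/N$.

Fix $t>4\Phi/N$. Every singular triple $(\nu,u,v)$ of $M$ with $\nu\ge t$ satisfies $u^\top\bar Mv\ge\nu/2$. In the global and joint models, this gives
$$\tfrac12\sum_{l:\,\nu_l\ge t}\nu_l\le\|\bar M\|_*\le2\|D_AL\|_F\|U\|_F\le4\Phi/\lambda.$$

In the local model, $\bar M=\bar LW$ with $\bar L=\mathcal A(LK)$, so the same triples satisfy $u^\top\bar Lu\ge1/2$. Since $K$ is diagonal, $\omega^2\operatorname{tr}K^2=\|U\|_F^2\le N/\lambda^2$. Hence $\mathbb E_\pi[\pi K^2\pi^{-1}]\preceq I/(\lambda\omega)^2$. Cauchy–Schwarz gives
$$\tfrac12\sqrt{\#\{l:\nu_l\ge t\}}\le\|\bar L\|_F\le\frac{2\|D_AL\|_F}{\lambda\omega}\le\frac{4\Phi}{\lambda\omega\sqrt N}.$$

In every model, $g(t)\le8\Phi/N$ for all $t>4\Phi/N$. Therefore $\varphi\le8\Phi/N$. □
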